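\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Absolutely continuous distributions with normal projections and prescribed convex support, with an application to sums of normal vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two standard normal variables can have a joint density supported in a half--plane. It is shown that a third normal linear combination makes this impossible, and the corresponding question is answered in every dimension, up to dilation of the support. Let finitely many subspaces spanning $\RR^n$ be given, possibly overlapping, together with a closed convex set having the origin in its interior. Some dilate of the set carries a distribution with standard normal projections on all the subspaces if and only if its recession cone meets every member of an explicit family of faces. The distribution can then be taken absolutely continuous. The lightest possible tail of a linear functional is also determined, on the logarithmic scale. As an application, normal vectors with given covariances can be coupled with bounded sum if and only if, in each direction, their projections can be coupled with constant sum.
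\end{abstract}

\section{Introduction and main results}\label{sec:intro}
Bj\"ornham, Br\"annstr\"om and Persson \cite[Proposition 1.1]{BBP} proved that, for $a>0$, standard normal variables with $Y\leq aX+\Delta$ exist exactly when $a=1$ and $\Delta\geq0$. For $a=1$ and $\Delta>0$ they constructed such a pair with a joint density. Our starting point is that their result leaves no room for a third normal variable.

\begin{proposition}\label{pro:plane}
Suppose that $X,Y$ are standard normal and $Y\leq X+\Delta$. If $\alpha X+\beta Y$ is normal (or constant) for some $\alpha,\beta\neq0$, then $X=Y$ almost surely.
\end{proposition}

The short proof closes this section. In three dimensions, by contrast, a density on a half--space can have arbitrarily many normal projections in general position (Example \ref{exm:many}). So the obstruction depends on the geometry of the projections, and we are led to the following question.

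\begin{problem}\label{prb:main}
Given subspaces $L_1,\dots,L_N$ of $\RR^n$ and a closed convex set $K$ with $0$ in its interior, decide whether some dilate $tK$ carries a probability density whose projection on each $L_i$ is standard normal.
\end{problem}

In \cite{BBP} the subspaces are the coordinate axes of $\RR^2$, the set $K$ is a half--plane, and $t$ plays the role of $\Delta$. We assume throughout that the $L_i$ span $\RR^n$. They may have any dimensions and may intersect, so overlapping multivariate marginals are included. The word ``standard'' is only a normalization, since a density with normal projections on the $L_i$ has a nonsingular covariance matrix, which an affine map turns into the identity.

Let $P_M$ be the orthogonal projection on a subspace $M$, and let $\gamma_M$ be the standard normal distribution on $M$. We write $P_i=P_{L_i}$, $\gamma_i=\gamma_{L_i}$ and $\gamma=\gamma_{\RR^n}$. The recession cone of $K$ is $K_\infty=\bigcap_{\varepsilon>0}\varepsilon K$.

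\begin{definition}
A random vector $Z$ in $\RR^n$ is \emph{admissible} if $P_iZ$ has distribution $\gamma_i$ for every $i$. Consider the norm $g(x)=\max_i|P_ix|$. By a \emph{face} we mean one of the compact convex sets
\begin{equation}\label{eqn:face}
F(\theta)=\{x\in\RR^n: g(x)\leq1,\ \ip{x}{\theta}=1\},
\end{equation}
where $\theta$ is a unit vector in $L_1\cup\dots\cup L_N$.
\end{definition}

Note that $\theta\in F(\theta)$, and that $P_ix=\theta$ whenever $x\in F(\theta)$ and $\theta\in L_i$. Our main result solves Problem \ref{prb:main}.

\begin{theorem}\label{thm:main}
Let $K\subset\RR^n$ be closed and convex, with $0$ in its interior. The following are equivalent:
\begin{enumerate}
\item $K_\infty$ meets every face $F(\theta)$.
\item For some $t>0$ there is an admissible $Z$ with $Z\in tK$.
\item For some $t>0$ there is an absolutely continuous admissible $Z$ with $Z\in tK$.
\end{enumerate}
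If condition 2 holds with $t=t_0$, then condition 3 holds for every $t>t_0$. Moreover, there is a number $r$, depending only on $L_1,\dots,L_N$, such that condition 3 holds with $t=r$ whenever $K$ contains the unit ball and satisfies condition 1.
\end{theorem}

Condition 1 requires no margin, and $K_\infty$ may merely touch the faces. This borderline case is the one that occurs in \cite{BBP}. We do not determine the least possible $t$ in general. When no half--space with a given normal vector will do, we find how light the tail in that direction can be.

\begin{theorem}\label{thm:tail}
For $e\in\RR^n\setminus\{0\}$ let
\begin{equation}\label{eqn:sigma}
\sigma=\sup_\theta\ \min_{x\in F(\theta)}\ip{e}{x}.
\end{equation}
If $\sigma\leq0$, then $\ip{e}{Z}$ is bounded above for some absolutely continuous admissible $Z$. If $\sigma>0$, then every admissible $Z$ satisfies
\begin{equation}\label{eqn:tail}
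\liminf_{t\to\infty}\frac{\log\Prob\{\ip{e}{Z}>t\}}{t^2}\geq-\frac1{2\sigma^2},
\end{equation}
and for some absolutely continuous admissible $Z$ the limit exists and equality holds.
\end{theorem}

Both theorems are proved at the end of Section \ref{sec:prescribed}. Section \ref{sec:signed} sets up two tools for moving mass without changing its projections. In Section \ref{sec:bounded} we use them to solve a linear correction problem, and in Section \ref{sec:comparison} we relate the method to earlier work. Section \ref{sec:half} treats one--dimensional projections and half--spaces. Section \ref{sec:sums} contains applications to sums of normal vectors and of $k$--wise independent normal variables.

\begin{example}
If $L_1,L_2$ are the coordinate axes in $\RR^2$, the faces are the sides of the square $[-1,1]^2$. For $a>0$, the half--plane $y\leq ax$ meets the top side if and only if $a\geq1$, and the left side if and only if $a\leq1$. It always meets the other two. This is the condition $a=1$ of \cite{BBP}. Since $X=Y$ is admissible, Theorem \ref{thm:main} then gives a density for every $\Delta>0$.

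Now require also that $(X+Y)/\sqrt2$ be standard normal. The faces become the sides of the hexagon $|x|,|y|\leq1$, $|x+y|\leq\sqrt2$. The minimum of $y-x$ is $2-\sqrt2$ on the top and left sides, and it is negative on the others. Hence $\Prob\{Y-X>t\}\geq\exp(-(1+o(1))t^2/(2\sigma^2))$ with $\sigma=2-\sqrt2$, and this is sharp.
\end{example}

\begin{proof}[Proof of Proposition \ref{pro:plane}]
Let $D=X-Y\geq-\Delta$. If $\alpha+\beta=0$, then $D$ is normal and bounded below, so $D=\EE D=0$. Otherwise we may assume $\alpha+\beta=1$. Then $U_t=Y+tD$ is normal for the three distinct values $t=0,1,\alpha$, and $U_s\leq U_t+(t-s)\Delta$ for $s<t$. Comparing upper and lower tails, as in \cite{BBP}, shows that the three variables have the same variance. But $\Var U_t$ is a polynomial in $t$ of degree at most two, in which $t^2$ has coefficient $\Var D$. Hence $\Var D=0$.
\end{proof}

\section{Projections and signed measures}\label{sec:signed}
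For a nonempty set $S\subset\{1,\dots,N\}$ let $L_S=\bigcap_{j\in S}L_j$. We call these subspaces \emph{flats}. Put $d_j(x)=|x-P_jx|$. Since all norms on $\RR^n/L_S$ are equivalent, there is a $\lambda\geq1$ such that
\begin{equation}\label{eqn:lambda}
\dist(x,L_S)\leq\lambda\max_{j\in S}d_j(x)\quad\text{for all $x$ and $S$.}
\end{equation}
For a flat $M$ let
\[
I(M)=\{i:L_i\supset M\},\qquad g_M(x)=\max_{i\in I(M)}|P_ix-P_Mx|.
\]
Then $M=L_{I(M)}$ and $g_M(x)^2=\max_{i\in I(M)}|P_ix|^2-|P_Mx|^2$. Consequently
\begin{equation}\label{eqn:gM}
|P_Mx-P_{M'}x|^2+g_M(x)^2\leq g_{M'}(x)^2\quad\text{for flats }M'\subset M.
\end{equation}
We write $M\ominus M'=M\cap(M')^\perp$, and $\psi_\#\nu$ for the image of a measure $\nu$ under a map $\psi$. Lebesgue measure on the subspace $\{0\}$ is the unit point mass.

\begin{definition}
For finite signed measures on $\RR^n$ we write $\mu\sim\nu$ if $P_{i\#}\mu=P_{i\#}\nu$ for all $i$. We let $\|\nu\|$ be the least $c\in[0,\infty]$ such that $P_{i\#}|\nu|\leq c\gamma_i$ for all $i$.
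\end{definition}

The norm $\|\nu\|$ dominates the total variation of $\nu$, and the admissible distributions are the positive measures $\mu\sim\gamma$. Our first tool is the switching identity of tomography.

\begin{lemma}\label{lem:switch}
Let $J\subset\{1,\dots,N\}$ and $v_j\in L_j^\perp$ for $j\in J$. Put $v_S=\sum_{j\in S}v_j$. If $P_iz=P_iz'$ for all $i\notin J$, then
\begin{equation}\label{eqn:switch2}
\delta_z-\delta_{z'}\sim\sum_{\emptyset\neq S\subset J}(-1)^{|S|+1}(\delta_{z+v_S}-\delta_{z'+v_S}).
\end{equation}
If $J=\{1,\dots,N\}$, then also
\begin{equation}\label{eqn:switch1}
\delta_z\sim\sum_{\emptyset\neq S\subset J}(-1)^{|S|+1}\delta_{z+v_S}.
\end{equation}
\end{lemma}
\begin{proof}
Move all terms to one side and apply $P_i$. If $i\in J$, the terms for $S$ and $S\cup\{i\}$ cancel, for each $S\subset J\setminus\{i\}$. If $i\notin J$, each bracket in (\ref{eqn:switch2}) vanishes, and so does the left side.
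\end{proof}

We will randomize the $v_j$ in order to obtain densities. An \emph{$M$--noise} is a compactly supported probability measure on $M^\perp$ with a bounded density there. Let $\eta_j$ be the uniform distribution on the unit ball of $L_j^\perp$, and let $\eta_S$ be the convolution of the $\eta_j$, $j\in S$. A surjective linear map takes bounded, compactly supported densities to densities of the same kind. Hence $\eta_S$ is an $L_S$--noise. Likewise, if $\eta$ is an $M$--noise, then $\eta*\eta_S$ is an $(M\cap L_S)$--noise, and $P_{k\#}\eta$ has a bounded density on
\begin{equation}\label{eqn:range}
P_k(M^\perp)=L_k\ominus(M\cap L_k).
\end{equation}
The second tool says that mass which is far out, and is moved one unit inwards, has a small projection.

\begin{lemma}\label{lem:small}
There is a function $\varepsilon(R)$, tending to $0$ as $R\to\infty$, with the following property. Let $M\subset L_k$ be a flat, and let $\nu$ be a positive measure with $\|\nu\|\leq1$, carried by a Borel set $A$. Let $\eta$ be a finite positive measure such that $P_{k\#}\eta$ is carried by $L_k\ominus M$ and has density at most $\beta$ there. Let $\psi:A\to\RR^n$ be a Borel map such that, for $x\in A$ and $\xi\in\operatorname{supp}\eta$,
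\[
P_M\psi(x)=P_Mx,\qquad g_M(x)\geq R,\qquad |P_k(\psi(x)+\xi)-P_Mx|\leq g_M(x)-1.
\]
Then $P_{k\#}(\psi_\#\nu*\eta)\leq\beta\varepsilon(R)\gamma_k$.
\end{lemma}
\begin{proof}
For fixed $x$ we have $P_k(\psi(x)+\xi)=P_Mx+y$ with $y\in L_k\ominus M$. Under $\eta$, the variable $y$ has density at most $\beta$, and $|y|\leq g_M(x)-1$. So the measure of a Borel set $B\subset L_k$ is at most
\[
\beta\int_{L_k\ominus M}\nu\{x:P_Mx+y\in B,\ g_M(x)\geq\max(R,|y|+1)\}\,dy.
\]
Since $P_{i\#}\nu\leq\gamma_i=\gamma_M\otimes\gamma_{L_i\ominus M}$ for $i\in I(M)$, the integrand is at most
\[
\gamma_M\{m:m+y\in B\}\sum_{i\in I(M)}\gamma_{L_i\ominus M}\{u:|u|\geq\max(R,|y|+1)\}.
\]
Finally, on any subspace $W$,
\begin{align*}
\gamma_W\{|u|\geq\max(R,|y|+1)\}&\leq e^{-|y|^2/2}\int_{|u|\geq R}e^{(|u|-1)^2/2}\,\gamma_W(du)\\
&\leq e^{-|y|^2/2}\int_{u\in W,\,|u|\geq R}e^{1/2-|u|}\,du,
\end{align*}
and the last integral tends to $0$ as $R\to\infty$.
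\end{proof}

\section{Bounded densities with given projections}\label{sec:bounded}
The construction in Section \ref{sec:prescribed} produces errors that have small projections but may lie anywhere in $\RR^n$. The following theorem converts them into small perturbations of $\gamma$.

\begin{theorem}\label{thm:bounded}
There is a constant $\kappa$, depending only on $L_1,\dots,L_N$, such that every signed measure $\nu$ with $\|\nu\|<\infty$ satisfies $\nu\sim h\gamma$ for some Borel function $h$ with $|h|\leq\kappa\|\nu\|$.
\end{theorem}

The proof is an induction over the flats, organized by the following notion.

\begin{definition}
Let $M$ be a flat. A Borel map $\psi:\RR^n\to\RR^n$ has \emph{type $M$} if $P_M\psi(x)=P_Mx$ and there are $\rho\in[0,1)$ and $b\geq0$ such that
\begin{equation}\label{eqn:type}
|P_k\psi(x)-P_{M\cap L_k}x|\leq\rho\,g_{M\cap L_k}(x)+b\quad\text{for all $x$ and $k$.}
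\end{equation}
\end{definition}

\begin{lemma}\label{lem:type}
Let $M$ be a flat, let $S\neq\emptyset$, and put $H_Sx=\sum_{j\in S}(x-P_jx)$.
\begin{enumerate}
\item The map $P_M$ has type $M$.
\item The map $x\mapsto x-H_Sx/(N+1)$ has type $L_S$.
\item If $\psi$ has type $M$, then $\psi-tH_SP_M$ has type $M\cap L_S$ for all sufficiently small $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The range of $H_S$ is orthogonal to $L_S$, so in each case only (\ref{eqn:type}) needs proof. Fix $k$.

1. Let $M'=M\cap L_k$ and $u=P_Mx-P_{M'}x$. The subspace $M\ominus M'$ meets $L_k$ only in $0$, so $P_k$ has norm $\rho<1$ on it. By (\ref{eqn:gM}), $|P_kP_Mx-P_{M'}x|=|P_ku|\leq\rho g_{M'}(x)$.

2. Let $M'=L_S\cap L_k$ and $u_j=P_jx-P_{M'}x\in L_j\ominus M'$ for $j\in S\cup\{k\}$. Then $|u_j|\leq g_{M'}(x)$, and the vector to be estimated is the convex combination
\[
\Bigl(1-\frac{|S|}{N+1}\Bigr)u_k+\frac1{N+1}\sum_{j\in S}P_ku_j.
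\]
Suppose that it has length $1$ for some vectors $u_j\in L_j\ominus M'$ with $|u_j|\leq1$. By strict convexity, $u_k$ is a unit vector and $P_ku_j=u_k$ for all $j\in S$, so $u_j=u_k$. Then $u_k$ lies in $M'$ and is orthogonal to $M'$, which is impossible. By compactness, the length is at most $\rho\max_j|u_j|$ for some $\rho<1$.

3. Let $M'=M\cap L_k$ and $M''=M'\cap L_S$, and put
\[
p=P_{M'}x-P_{M''}x,\quad q=P_Mx-P_{M'}x,\quad a=g_{M'}(x),\quad G=(|p|^2+a^2)^{1/2}.
\]
By (\ref{eqn:gM}), $|q|\leq a$ and $G\leq g_{M''}(x)$. Since $\psi$ has type $M$, we can write $P_k\psi(x)-P_{M'}x=w+w'$ with $w,w'\in L_k\ominus M'$, $|w|\leq\rho a$ and $|w'|\leq b$. As $H_S$ vanishes on $M''$,
\[
P_k\bigl(\psi(x)-tH_SP_Mx\bigr)-P_{M''}x=y+w',\qquad y=p+w-tP_kH_S(p+q).
\]
Here $H_S$ has operator norm at most $N$, and $|p+q|\leq G$. Since $p\in M'\ominus M''$, inequality (\ref{eqn:lambda}) gives $\ip{p}{H_Sp}=\sum_{j\in S}d_j(p)^2\geq\lambda^{-2}|p|^2$. Hence $\ip{p+w}{H_S(p+q)}\geq\lambda^{-2}|p|^2-2NaG$. Using $p+w\in L_k$ and $p\perp w$, we get
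\begin{align*}
|y|^2&\leq|p|^2+\rho^2a^2-2t\lambda^{-2}|p|^2+4tNaG+t^2N^2G^2\\
&\leq G^2-\frac{1-\rho^2}2a^2-2t\lambda^{-2}|p|^2+\frac{9t^2N^2}{1-\rho^2}G^2.
\end{align*}
For small $t>0$, independent of $x$, this is at most $(1-t\lambda^{-2})G^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Call an operator $T$ on signed measures \emph{reducible} if for every $\epsilon>0$ there is a constant $c$ such that, whenever $\|\nu\|\leq1$,
\[
T\nu\sim h\gamma+\nu'\quad\text{with }|h|\leq c,\quad\|\nu'\|\leq\epsilon.
\]
It suffices to show that the identity is reducible. Indeed, we may then take $\epsilon=1/2$, apply the same decomposition to $2\nu'$, and continue. Summing the geometric series gives the theorem with $\kappa=2c$.

Apply (\ref{eqn:switch1}) with $z=x$ and $v_j=-(x-P_jx)/(N+1)+\xi_j$. Integrate over $x$ with respect to $\nu$, and over independent $\xi_j$ with distributions $\eta_j$. By part 2 of Lemma \ref{lem:type}, $\nu$ is then equivalent to a signed sum of finitely many measures $\psi_\#\nu*\eta$, where $\psi$ has type $M$ and $\eta$ is an $M$--noise for some flat $M$. We prove by induction on $\dim M$ that every operator $T\nu=\psi_\#\nu*\eta$ of this form is reducible.

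Fix $\epsilon$ and let $\|\nu\|\leq1$. Split $\nu=\nu_1+\nu_2$ into its restrictions to $\{g_M\leq R\}$ and $\{g_M>R\}$. On the second set, $g_{M\cap L_k}>R$ for every $k$, by (\ref{eqn:gM}). If $R$ is large, then (\ref{eqn:type}) and (\ref{eqn:range}) show that Lemma \ref{lem:small} applies to $|\nu_2|$ and the flat $M\cap L_k$. We can therefore fix $R$, independently of $\nu$, so that $\|T\nu_2\|\leq\epsilon/2$.

Let $W=\sum_{i\in I(M)}L_i$, and define
\[
\hat\psi(x)=P_W\psi(x)\ \text{ if }g_M(x)\leq R,\qquad\hat\psi(x)=P_Mx\ \text{ otherwise.}
\]
In the first case, (\ref{eqn:type}) gives $|P_i(\hat\psi(x)-P_Mx)|\leq\rho R+b$ for $i\in I(M)$. Since $\max_{i\in I(M)}|P_i\cdot|$ is a norm on $W$, the map $\hat\psi-P_M$ is bounded, and it takes values in $M^\perp$. This has two consequences. First, $\hat\psi$ has type $M$, by part 1 of Lemma \ref{lem:type}. Second, $|\hat\psi_\#\nu_1*\eta|$ is at most a constant times the product of $P_{M\#}|\nu|\leq\gamma_M$ and Lebesgue measure on a fixed ball in $M^\perp$. So $\hat\psi_\#\nu_1*\eta=h\gamma$, where $h$ is bounded independently of $\nu$.

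On $\{g_M\leq R\}$ we have $P_i\psi=P_i\hat\psi$ for $i\in I(M)$. Let $J$ be the complement of $I(M)$. Apply (\ref{eqn:switch2}) with
\[
z=\psi(x)+\xi,\qquad z'=\hat\psi(x)+\xi,\qquad v_j=-t(P_Mx-P_jP_Mx)+\xi_j,
\]
and integrate with respect to $\nu_1$, $\eta$ and the $\eta_j$. This gives
\[
T\nu_1\sim h\gamma+\sum_{\emptyset\neq S\subset J}(-1)^{|S|+1}\bigl((\psi-tH_SP_M)_\#\nu_1-(\hat\psi-tH_SP_M)_\#\nu_1\bigr)*\eta*\eta_S.
\]
For small $t$, the maps in the sum have type $M\cap L_S$ by part 3 of Lemma \ref{lem:type}, and $\eta*\eta_S$ is an $(M\cap L_S)$--noise. These flats are strictly smaller than $M$. By induction each term is a reducible operator applied to $\nu_1$, and we can make the remainders add up to at most $\epsilon/2$ in norm. For the smallest flat, $J$ is empty and there are no such terms, which starts the induction.
\end{proof}

\section{Comparison with other methods}\label{sec:comparison}
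For two ordered real variables, densities with given marginals can be written down explicitly; see \cite{BBP} and also \cite{BDDF,AMZ}. These formulas rest on the order structure of the line. For general closed supports, the duality theorems of Strassen \cite{Strassen} and Kellerer \cite{Kellerer} characterize existence by inequalities over all test functions; see \cite{CW} for a recent discussion in terms of copulas. Theorem \ref{thm:main} is confined to normal projections and allows a dilation. In return, its criterion is finite--dimensional and it yields a density.

Non--normal distributions with finitely many normal projections are classical. Manjunath and Parthasarathy \cite{MP}, following Hamedani and Tata \cite{HT}, obtain them by multiplying the normal density by a factor that tends to $1$ at infinity. Such a density is positive outside a ball. In our problem the tails themselves have to be relocated.

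Several of our ingredients have known relatives. Lemma \ref{lem:switch} is standard in tomography, where the idea goes back at least to Lorentz \cite{Lorentz}. Theorem \ref{thm:bounded} is akin to the range theorems for finitely many projections in \cite{PSS}, and the passage from approximate to exact solutions is the iteration used in the open mapping theorem. The necessity of the face condition is elementary. For coordinate marginals it parallels the fact that the limit set of a scaled sample cloud reaches the sides of the unit cube, cf.\ \cite{NW}. The main new point is sufficiency, with a bounded error, for arbitrary subspaces and in the borderline case.

The closest results on sums concern joint mixability, that is, couplings with constant sum. Real normal variables with standard deviations $\sigma_i$ are jointly mixable if and only if $2\max_i\sigma_i\leq\sum_i\sigma_i$, see Wang and Wang \cite{WW}. For the convex order of Gaussian mixtures, Jourdain and Pag\`es \cite{JP} compare a directional inequality of this kind with the existence of a jointly normal coupling. Song \cite{Song} studies which distributions are sums of dependent standard normal vectors. Corollary \ref{cor:sums} below identifies exactly what the directional inequalities mean for sums of normal vectors.

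\section{Absolutely continuous distributions with prescribed support}\label{sec:prescribed}
Theorems \ref{thm:main} and \ref{thm:tail} both follow from the next result and its converse, Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:construct}
There is a number $r>0$, depending only on $L_1,\dots,L_N$, with the following property. If $Q$ is a closed convex set that contains $0$ and meets every face, then there is an absolutely continuous admissible $Z$ with
\begin{equation}\label{eqn:construct}
\dist(Z,g(Z)Q)\leq r.
\end{equation}
\end{theorem}

Fix such a set $Q$. Note that $tQ\subset t'Q$ for $0\leq t\leq t'$. The map $\theta\mapsto Q\cap F(\theta)$ has a closed graph and nonempty compact values, so it has a Borel selection. Extending the selection homogeneously, we obtain a Borel map $s$ on $L_1\cup\dots\cup L_N$ such that
\begin{equation}\label{eqn:s}
s(y)\in|y|Q,\qquad g(s(y))\leq|y|,\qquad P_js(y)=y\ \text{ if }y\in L_j.
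\end{equation}
The inequality $|P_ks(y)|\leq|y|$ may be an equality even when $y\notin L_k$. The first step is to make it strict, at the price of moving a bounded distance away from $|y|Q$.

\begin{lemma}\label{lem:margin}
Let $\Lambda=\lambda(1+2\lambda^2)^N$, let $\ell>0$, and let $M$ be a flat. On the set of $m\in M$ with $d_j(m)\geq\Lambda\ell$ for all $j\notin I(M)$, there is a Borel map $\tau$ such that $\dist(\tau(m),|m|Q)\leq\Lambda\ell$ and
\begin{equation}\label{eqn:margin}
P_i\tau(m)=m\ \text{ for }i\in I(M),\qquad|P_k\tau(m)|^2\leq|m|^2-\ell\,d_k(m)\ \text{ for all }k.
\end{equation}
\end{lemma}
\begin{proof}
Write $d_j=d_j(m)$. Renumber the indices outside $I(M)$ as $1,\dots,b$ so that $d_1\leq\dots\leq d_b$, breaking ties by the original numbering. For $0\leq a\leq b$ let
\[
M_a=M\cap L_1\cap\dots\cap L_a,\qquad m_a=P_{M_a}m,\qquad p_a=s(m_a)+m-m_a.
\]
Thus $M_0=M$ and $p_0=s(m)\in|m|Q$. For $a\geq1$, inequality (\ref{eqn:lambda}) gives $|m-m_a|\leq\lambda d_a$, so $\dist(p_a,|m|Q)\leq\lambda d_a$.

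If $L_k\supset M_a$, then $P_kp_a=P_km$ by (\ref{eqn:s}). Hence $P_ip_a=m$ for $i\in I(M)$, and
\begin{equation}\label{eqn:gain}
|P_kp_a|^2=|m|^2-d_k^2\quad\text{for }1\leq k\leq a.
\end{equation}
Now let $a<k\leq b$. The vectors $P_ks(m_a)$, $P_kp_a$ and $m_a$ all have projection $m_k$ on $M_k$. Since $|P_ks(m_a)|\leq|m_a|$, it follows that $|P_ks(m_a)-m_k|\leq|m_a-m_k|$. Therefore
\begin{equation}\label{eqn:loss}
\begin{split}
|P_kp_a|^2&\leq|m_k|^2+(|m_a-m_k|+|m-m_a|)^2\\
&=|m|^2+2|m_a-m_k|\,|m-m_a|\leq|m|^2+2\lambda^2d_kd_a,
\end{split}
\end{equation}
where we put $d_0=0$.

Let $r_a=\ell(1+2\lambda^2)^{a-1}$ for $a\geq1$. Then $r_k=\ell+2\lambda^2\sum_{1\leq a<k}r_a$ and $\lambda\sum_{a=1}^br_a\leq\Lambda\ell$. The weights $t_a=r_a/d_a$, $1\leq a\leq b$, therefore have sum at most $1$. Let $t_0=1-\sum_{a\geq1}t_a$ and $\tau(m)=\sum_{a=0}^bt_ap_a$. By convexity, $\dist(\tau(m),|m|Q)\leq\lambda\sum r_a\leq\Lambda\ell$. For $1\leq k\leq b$, convexity together with (\ref{eqn:gain}) and (\ref{eqn:loss}) gives
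\[
|P_k\tau(m)|^2\leq|m|^2-r_kd_k+2\lambda^2d_k\sum_{1\leq a<k}r_a=|m|^2-\ell d_k.
\]
For $k\in I(M)$ we have $P_k\tau(m)=m$ and $d_k=0$.
\end{proof}

The second step moves nearly all of $\gamma$ into the required region, with a small error in the projections.

\begin{lemma}\label{lem:transport}
For every $\epsilon>0$ there are a number $r$, depending only on $\epsilon$ and $L_1,\dots,L_N$, a Borel set $E\subset\RR^n$, and a Borel map $\Theta:E\to\RR^n$ with the following properties. Every point $z\in\Theta(E)$ satisfies $\dist(z,g(z)Q)\leq r$. For every Borel function $f$ with $|f|\leq1$, the measure $Tf=\Theta_\#(f\gamma|_E)$ is absolutely continuous, and
\[
f\gamma\sim Tf+\nu\quad\text{for some $\nu$ with }\|\nu\|\leq\epsilon.
\]
\end{lemma}
\begin{proof}
Put $c=2\lambda(\lambda+N+1)$ and $c'=(4\lambda N+2)c$. Let $R$ be large, and in particular let $R-\lambda\geq\max(\Lambda c',N^2c)$.

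\emph{Subdivision.} For $x\in\RR^n$ let $D$ be the least of the numbers $R,R^2,\dots,R^{N+1}$ such that no $d_j(x)$ lies in $(D,RD]$. It exists because there are only $N$ distances. Let $I=\{j:d_j(x)\leq D\}$. The values of $(D,I)$ divide $\RR^n$ into at most $(N+1)2^N$ Borel cells. Let $E$ be the union of the cells with $I\neq\emptyset$.

Outside $E$ we have $d_k(x)>R$ for all $k$. Under $\gamma$, the variables $d_k(x)$ and $P_kx$ are independent. Hence the restriction of $f\gamma$ to the complement of $E$ has norm at most $\gamma\{|x|>R\}$, which tends to $0$ as $R\to\infty$. We include this restriction in $\nu$.

\emph{The map.} Fix a cell $E'$ with $I\neq\emptyset$. Let $J$ be the complement of $I$, and let $M=L_I$. Write $x=m+w$ with $m=P_Mx$. For $x\in E'$, inequality (\ref{eqn:lambda}) gives $|w|\leq\lambda D$, and so $x$ belongs to
\[
A=\{x:d_j(P_Mx)\geq(R-\lambda)D\text{ for all }j\in J\}.
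\]
In particular $I(M)=I$. Lemma \ref{lem:margin} with $\ell=c'D$ defines $\tau(m)$ for all $x\in A$, and we set
\[
\Theta(x)=\tau(m)+w,\qquad x\in E'.
\]
Since $\tau(m)-m\in M^\perp$, this map translates each fibre $m+M^\perp$ within itself. By Fubini's theorem, $\Theta_\#(f\gamma|_{E'})$ is absolutely continuous. Moreover $g(\Theta(x))\geq|m|$, so the distance bound holds with $r=(\Lambda c'+\lambda)R^{N+1}$.

\emph{The error.} We have $P_i\Theta(x)=P_ix$ for $i\in I$. Apply (\ref{eqn:switch2}) with $z=x$, $z'=\Theta(x)$ and
\[
v_j=-cD\omega_j+\xi_j,\qquad\omega_j=\frac{m-P_jm}{d_j(m)},\qquad j\in J,
\]
and integrate with respect to $f\gamma|_{E'}$ and the $\eta_j$. This shows that $f\gamma|_{E'}-\Theta_\#(f\gamma|_{E'})$ is equivalent to a sum of at most $2^{N+1}$ signed measures. Since $m$ and $w$ are independent under $\gamma$, each of them is dominated in absolute value by a measure $\psi_\#(\gamma|_A)*\eta$, where
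\[
\psi(x)=p-cD\sum_{j\in S}\omega_j,\qquad\eta=\bigl(\gamma_{M^\perp}|_{\{|w|\leq\lambda D\}}\bigr)*\eta_S.
\]
Here $\emptyset\neq S\subset J$, and $p$ is either $m$ or $\tau(m)$. In both cases, writing $d_j=d_j(m)$, we have for $x\in A$ and all $k$
\begin{equation}\label{eqn:p}
P_Mp=m,\qquad|P_kp|^2\leq|m|^2-\ell d_k.
\end{equation}
For $p=m$ this holds because $d_k=0$ or $d_k\geq\ell$.

Fix $k$. We verify the assumptions of Lemma \ref{lem:small} for the flat $M'=M\cap L_S\cap L_k$. Each $\eta_j$ is at most a constant times $\gamma_{L_j^\perp}$. So $\eta$ is at most a constant times a normal distribution with support $(M\cap L_S)^\perp$, and neither the constant nor the distribution depends on $R$. By (\ref{eqn:range}), $P_{k\#}\eta$ has density at most $\beta$ on $L_k\ominus M'$, with $\beta$ independent of $R$. Also $P_{M'}\psi(x)=P_{M'}x$, since $\omega_j\perp M'$ for $j\in S$.

Let $u=m-P_{M'}m$ and $\bar d=\max_{j\in S\cup\{k\}}d_j$. By (\ref{eqn:lambda}) and (\ref{eqn:gM}),
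\begin{equation}\label{eqn:u}
(R-\lambda)D\leq\bar d\leq|u|\leq\lambda\bar d,\qquad g_{M'}(x)\geq|u|\geq R.
\end{equation}
Let $q=P_kp-P_{M'}m$. By (\ref{eqn:p}), $|q|^2\leq|u|^2-\ell d_k$. The vectors $P_kp$ and $m$ have the same projection $m^*$ on $M\cap L_k$, and $|P_kp|\leq|m|$. Hence $|P_kp-m^*|\leq|m-m^*|\leq\lambda d_k$, and so $|q-u|=|P_kp-m|\leq2\lambda d_k$. For $j\in S$ we have $\ip{u}{\omega_j}=d_j$, and thus $\ip{q}{\omega_j}\geq d_j-2\lambda d_k$. Since $\ell=(4\lambda N+2)cD$, we obtain
\begin{align*}
\Bigl|q-cD\sum_{j\in S}\omega_j\Bigr|^2
&\leq|u|^2-\ell d_k-2cD\sum_{j\in S}d_j+4\lambda NcD\,d_k+N^2c^2D^2\\
&\leq|u|^2-2cD\bar d+N^2c^2D^2\\
&\leq|u|^2-cD\bar d\leq\Bigl(|u|-\frac{cD}{2\lambda}\Bigr)^2,
\end{align*}
where the last line uses (\ref{eqn:u}) and the choice of $R$. Now $P_k\psi(x)-P_{M'}x=P_k(q-cD\sum_{j\in S}\omega_j)$ and $|u|\geq cD/(2\lambda)=(\lambda+N+1)D$. Every $\xi\in\operatorname{supp}\eta$ has $|\xi|\leq(\lambda+N)D$. Therefore
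\[
|P_k(\psi(x)+\xi)-P_{M'}x|\leq|u|-D\leq g_{M'}(x)-1.
\]
Lemma \ref{lem:small} now gives $\|\psi_\#(\gamma|_A)*\eta\|\leq\beta\varepsilon(R)$. The number of cells and terms is bounded independently of $R$, and none of the bounds involves $Q$. So a sufficiently large $R$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construct}]
Apply Lemma \ref{lem:transport} with $\epsilon=1/(3\kappa)$, where $\kappa$ is given by Theorem \ref{thm:bounded}. Starting from $f_0=1$, these two results yield functions $f_j$ with
\[
f_j\gamma\sim Tf_j+f_{j+1}\gamma,\qquad|f_j|\leq3^{-j}.
\]
Hence $\gamma\sim T(f_0+\dots+f_j)+f_{j+1}\gamma$. Passing to the limit in total variation gives $\gamma\sim Tf$, where $f=\sum_jf_j$. Since $1/2\leq f\leq3/2$, the measure $Tf$ is positive. It is thus an absolutely continuous admissible distribution, and it satisfies (\ref{eqn:construct}).
\end{proof}

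We turn to the converse. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:lower}
Suppose that a nonempty closed set $Q$ misses some face $F(\theta)$. Then there is a $t_1$ such that every admissible $Z$ satisfies
\[
\Prob\{g(Z)\geq t,\ Z\notin g(Z)Q\}\geq\tfrac12(1-\Phi(t))\quad\text{for }t\geq t_1.
\]
\end{theorem}
\begin{proof}
Every admissible $Z$ satisfies
\begin{equation}\label{eqn:gtail}
\Prob\{g(Z)>t+1\}\leq N\gamma\{|x|>t+1\}\leq\tfrac12(1-\Phi(t))
\end{equation}
for large $t$. Since $\ip{\theta}{Z}$ is standard normal, the event $t\leq\ip{\theta}{Z}\leq g(Z)\leq t+1$ has probability at least $\frac12(1-\Phi(t))$. On this event, $Z/g(Z)$ lies in
\[
\{x:g(x)\leq1,\ \ip{x}{\theta}\geq t/(t+1)\}.
\]
These compact sets decrease to $F(\theta)$, so they miss $Q$ when $t$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume condition 1. After scaling, $K$ contains the closed unit ball $B$, and hence contains $K_\infty+B$. Theorem \ref{thm:construct} with $Q=K_\infty$ gives an absolutely continuous admissible $Z$ in $K_\infty+rB\subset rK$. This proves condition 3 and the last statement of the theorem. Clearly condition 3 implies condition 2.

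If condition 1 fails, then by compactness some $\varepsilon K$ misses a face. By Theorem \ref{thm:lower}, every admissible $Z$ lies outside $t\varepsilon K$ with positive probability, for all large $t$. So condition 2 fails.

Finally, let $Z\in t_0K$ and $Z'\in t'K$ be independent and admissible, with $Z'$ absolutely continuous. For $0<a<1$, the vector $\sqrt{1-a^2}\,Z+aZ'$ is admissible and absolutely continuous, and it lies in $(t_0+at')K$. Here $a$ may be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Let $\sigma_+=\max(\sigma,0)$. The half--space $Q=\{x:\ip{e}{x}\leq\sigma_+\}$ contains $0$ and meets every face. Theorem \ref{thm:construct} gives an absolutely continuous admissible $Z$ with
\[
\ip{e}{Z}\leq\sigma_+g(Z)+r|e|.
\]
This settles the case $\sigma\leq0$. If $\sigma>0$, it shows with (\ref{eqn:gtail}) that the upper limit of the quotient in (\ref{eqn:tail}) is at most $-1/(2\sigma^2)$ for this $Z$. For $0<a<\sigma$, the half--space $\{x:\ip{e}{x}\leq a\}$ misses some face. By Theorem \ref{thm:lower}, every admissible $Z$ satisfies $\Prob\{\ip{e}{Z}>at\}\geq\frac12(1-\Phi(t))$ for large $t$. Letting $a\nearrow\sigma$ proves (\ref{eqn:tail}).
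\end{proof}

\section{Normal linear combinations on a half--space}\label{sec:half}
Suppose that $n\geq2$ and that $L_i$ is the line through a unit vector $\theta_i$. Fix a unit vector $e$, and let $b_i=\theta_i-\ip{\theta_i}{e}e$ be the projection of $\theta_i$ on $e^\perp$. Let $\Delta^*\in[0,\infty]$ be the infimum of all $\Delta$ for which some admissible $Z$ satisfies $\ip{e}{Z}\leq\Delta$. By Theorem \ref{thm:main}, such a $Z$ can be taken absolutely continuous for every $\Delta>\Delta^*$.

\begin{corollary}\label{cor:half}
\begin{enumerate}
\item $\Delta^*<\infty$ if and only if every $b_i$ lies on the boundary, relative to $e^\perp$, of the convex hull of $\pm b_1,\dots,\pm b_N$. In that case $|\ip{e}{Z}|$ is bounded for some absolutely continuous admissible $Z$.
\item $\Delta^*=0$ if and only if some positive semidefinite quadratic form on $e^\perp$ equals $1$ at every $b_i$.
\end{enumerate}
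\end{corollary}
\begin{proof}
The face $F(\theta_i)$ is convex, and $F(-\theta_i)=-F(\theta_i)$. So the half--space $\ip{e}{x}\leq0$ meets both of these faces if and only if $e^\perp$ does. This means that some $x\in e^\perp$ satisfies $\ip{x}{b_i}=1\geq|\ip{x}{b_j}|$ for all $j$. Since the $b_j$ span $e^\perp$, it is equivalent to $b_i$ being a boundary point of the convex hull. Part 1 follows from Theorem \ref{thm:main}, applied to a half--space and to a slab.

A quadratic form as in part 2 is the covariance of an admissible normal vector in $e^\perp$. Conversely, the admissible distributions form a weakly compact set, so $\Delta^*=0$ gives an admissible $Z$ with $\ip{e}{Z}\leq0$. As $\EE Z=0$, we have $Z\in e^\perp$, and $b\mapsto\EE\ip{b}{Z}^2$ is the required form.
\end{proof}

For $n=2$ the two conditions coincide, and both say that all $|b_i|$ are equal. This explains why the only thresholds in \cite{BBP} are $0$ and $\infty$. For $n=3$ there are intermediate cases.

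\begin{example}\label{exm:many}
Let $n=3$, $k\geq2$ and $N=k(2k+1)$. Choose the $\theta_i$ so that the $b_i$ are distinct points of an open half of the circle of radius $1/2$ in $e^\perp$. Every $b_i$ is then a vertex of the convex hull in Corollary \ref{cor:half}. This property survives small perturbations of the $\theta_i$, so $\Delta^*<\infty$ for an open set of configurations.

The homogeneous polynomials of degree $2k-1$ in three variables form a space of dimension $N$. For a generic configuration, therefore, no nonzero homogeneous polynomial of degree at most $2k-1$ vanishes at all the $\theta_i$. As in \cite{CFR}, every admissible $Z$ then has the same moments as $\gamma$ up to order $2k-1$. Let $x_k$ be the largest zero of the monic Hermite polynomial $He_k$, and let $p(t)=He_k(t)/(t-x_k)$. If $U=\ip{e}{Z}\leq\Delta$, then orthogonality of $He_k$ and $p$ gives
\[
0\leq\EE[(\Delta-U)p(U)^2]=(\Delta-x_k)\,\EE p(U)^2,\qquad\EE p(U)^2>0.
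\]
The zeros of $He_k$ are symmetric and their squares have sum $k(k-1)$, so $x_k\geq\sqrt{k-1}$. Hence
\[
\sqrt{k-1}\leq\Delta^*<\infty.
\]
In particular, the number $r$ in Theorem \ref{thm:main} cannot be bounded in terms of $n$ alone.
\end{example}

\section{Application to sums of normal variables}\label{sec:sums}
Let $\Sigma_1,\dots,\Sigma_N$ be covariance matrices on $\RR^p$, and put $\sigma_i(u)=\ip{u}{\Sigma_iu}^{1/2}$.

\begin{corollary}\label{cor:sums}
There are random vectors $X_i$ with distributions $N(0,\Sigma_i)$ and with $X_1+\dots+X_N$ bounded if and only if
\begin{equation}\label{eqn:polygon}
2\max_i\sigma_i(u)\leq\sum_{i=1}^N\sigma_i(u)\quad\text{for all }u\in\RR^p.
\end{equation}
The length of the sum can then be bounded by $r\|\Sigma_1+\dots+\Sigma_N\|_{\mathrm{op}}^{1/2}$, where $r$ depends only on $p$ and $N$.
\end{corollary}
\begin{proof}
Let $L_1,\dots,L_N$ be the factors of $(\RR^p)^N$. The couplings in question are the vectors $X_i=\Sigma_i^{1/2}Z_i$ with $Z=(Z_1,\dots,Z_N)$ admissible. (If $\Sigma_i$ is singular, one recovers $Z_i$ by adding an independent normal component in its kernel.) The set
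\[
K=\Bigl\{x:\Bigl|\sum_i\Sigma_i^{1/2}x_i\Bigr|\leq\Bigl\|\sum_i\Sigma_i\Bigr\|_{\mathrm{op}}^{1/2}\Bigr\}
\]
contains the unit ball, and $K_\infty=\{x:\sum_i\Sigma_i^{1/2}x_i=0\}$. Let $B$ be the unit ball of $\RR^p$. Then $K_\infty$ meets every face if and only if $\Sigma_i^{1/2}B\subset\sum_{j\neq i}\Sigma_j^{1/2}B$ for every $i$. The support function of $\Sigma_i^{1/2}B$ is $\sigma_i$, so these inclusions are equivalent to (\ref{eqn:polygon}). Now apply Theorem \ref{thm:main}.
\end{proof}

By the criterion of \cite{WW}, condition (\ref{eqn:polygon}) says that for each $u$ separately, the variables $\ip{u}{X_i}$ can be coupled with constant sum. The word ``bounded'' in the corollary cannot be replaced by ``constant''.

\begin{example}
Let $a_1,a_2,a_3$ be unit vectors in $\RR^2$ with sum zero. Take $\Sigma_j=a_ja_j^T$ for $j\leq3$, and let $\Sigma_4$ be $\varrho^2$ times the identity, where $\varrho>0$. For a unit vector $u$ we have $\sum_{j\leq3}|\ip{a_j}{u}|=2\max_{j\leq3}|\ip{a_j}{u}|$, and the minimum of this quantity is $\sqrt3$. So the sum can be bounded exactly when $\varrho\leq\sqrt3$. If the sum is constant, then $X_4=-\sum_j\xi_ja_j$ with standard normal $\xi_j$, and the Cauchy--Schwarz inequality gives
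\[
2\varrho^2=\EE|X_4|^2=-\sum_{j\leq3}\EE[\xi_j\ip{a_j}{X_4}]\leq3\varrho.
\]
Thus for $3/2<\varrho\leq\sqrt3$ the sum can be bounded but not constant.
\end{example}

The last application uses overlapping subspaces.

\begin{corollary}
Let $2\leq k<n$. If $X_1,\dots,X_n$ are standard normal and any $k$ of them are independent, then
\[
\liminf_{t\to\infty}\frac{\log\Prob\{X_1+\dots+X_n>t\}}{t^2}\geq-\frac1{2(k-1)}.
\]
For some such variables with a joint density, the limit exists and equality holds.
\end{corollary}
\begin{proof}
Let the $L_i$ be the coordinate subspaces of dimension $k$, and let $e=(1,\dots,1)$. By Theorem \ref{thm:tail}, it suffices to show that $\sigma=\sqrt{k-1}$. Let $\theta$ be a unit vector supported on a set $I$ of $k$ coordinates, and let $a=\min_{i\in I}|\theta_i|$. The point $x$ that equals $\theta$ on $I$ and $-a$ elsewhere belongs to $F(\theta)$, and
\[
\ip{e}{x}\leq\sum_{i\in I}|\theta_i|-a\leq\sqrt{k-1}.
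\]
On the other hand, suppose that $\theta$ has $k-1$ coordinates equal to $(k-1)^{-1/2}$ and the others zero. The subspaces $L_i$ containing $\theta$ span $\RR^n$, so $F(\theta)=\{\theta\}$, and $\ip{e}{\theta}=\sqrt{k-1}$.
\end{proof}

Thus the sum has variance $n$, but on the logarithmic scale its tail can be as light as that of a sum of $k-1$ independent terms, and no lighter.

\begin{thebibliography}{99}
\bibitem{AMZ} S. Arnold, I. Molchanov and J. F. Ziegel. Bivariate distributions with ordered marginals. arXiv:1902.04299, 2019.
\bibitem{BBP} O. Bj\"ornham, N. Br\"annstr\"om and L. Persson. Absolutely continuous copulas with prescribed support constructed by differential equations, with an application in toxicology. arXiv:1905.09306, 2019.
\bibitem{BDDF} C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Maximum entropy distribution of order statistics with given marginals. \emph{Bernoulli}, 24:115--155, 2018.
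\bibitem{CW} B. C\^ot\'e and R. Wang. The upper copula capacity. arXiv:2611.25237, 2026.
\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, 20:201--209, 2007.
\bibitem{HT} G. G. Hamedani and M. N. Tata. On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. \emph{Amer. Math. Monthly}, 82:913--915, 1975.
\bibitem{JP} B. Jourdain and G. Pag\`es. Convex comparison of Gaussian mixtures. arXiv:2410.07958, 2024.
\bibitem{Kellerer} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 67:399--432, 1984.
\bibitem{Lorentz} G. G. Lorentz. A problem of plane measure. \emph{Amer. J. Math.}, 71:417--426, 1949.
\bibitem{MP} B. G. Manjunath and K. R. Parthasarathy. A note on gaussian distributions in $\RR^n$. arXiv:1108.1647, 2011.
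\bibitem{NW} N. Nolde and J. L. Wadsworth. Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.}, 54:688--717, 2022.
\bibitem{PSS} B. E. Petersen, K. T. Smith and D. C. Solmon. Sums of plane waves, and the range of the Radon transform. \emph{Math. Ann.}, 243:153--161, 1979.
\bibitem{Song} A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem{WW} B. Wang and R. Wang. Joint mixability. \emph{Math. Oper. Res.}, 41:808--826, 2016.
\end{thebibliography}
\end{document}
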